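\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Edge elements on rough domains and subdomains]{Preasymptotic stability of edge elements for time-harmonic Maxwell equations on rough domains and subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We study first-kind N\'ed\'elec elements of fixed order $p$ on quasi-uniform meshes for the constant-coefficient Maxwell impedance problem. The problem is posed on a Lipschitz polyhedron, or on a subdomain formed by elements of its mesh. Let $\kappa$ be the wave number, $h$ the mesh size and $L\ge1/\kappa$ the size of the subdomain. We prove that smallness of $\kappa L(\kappa h)^{2p}$ makes the discrete problem uniquely solvable on \emph{every} union of elements, with a threshold independent of its shape. The reciprocal of the discrete inf-sup constant is $O(\kappa L)$ for uniformly Lipschitz subdomains, $O(\kappa L+|\log\kappa h|)$ for their staircase approximations, and $O((\kappa L)^2/(\kappa h))$ in general. On any fixed Lipschitz polyhedron, for smooth data and no absorption, the error relative to the a priori bound of the solution is $O((\kappa h)^s+\kappa L(\kappa h)^{2p})$ for some $s>0$. Thus impedance edges and corners do not worsen the pollution effect, even without mesh grading. The main tool is a Morawetz-type multiplier that vanishes near the boundary. As an application, the hybrid Schwarz preconditioner of Li and Hu, with a suitable shift and tolerance, gives a uniform GMRES rate for the pure Maxwell problem with subdomains of any shape.

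\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron with outward normal $n$. We consider
\begin{equation}\label{eq:max}
\curl\curl E-(\kappa^2+\ii\epsilon)E=J\ \text{ in }\Omega,\qquad
\curl E\times n-\ii\kappa E_T=g\ \text{ on }\partial\Omega,
\end{equation}
where $E_T=(n\times E)\times n$ and $0\le\epsilon\le\kappa^2$. Schwarz methods with impedance transmission conditions solve the edge element discretization of the same problem on each subdomain \cite{LH,CGSY}. One therefore needs to know on which meshes, and on which subdomains, these discrete problems are stable. Some condition is necessary, since for $\epsilon=0$ the matrix can be singular \cite{CS}.

Li and Hu \cite[Theorem 3.5]{LH} derive a discrete inf-sup condition on star-shaped subdomains from the assumption that adjoint solutions are well approximated. They point out \cite[Remark 3.6]{LH} that no wavenumber-explicit mesh condition is available for this on a general domain. The same hypothesis occurs in the Helmholtz theory \cite{GSZ}. Their computations use a cube, on which the existing conditions do not apply, and meshes as coarse as $h\approx\kappa^{-(2p+1)/(2p)}$. In practice the situation is worse, because subdomains produced by a mesh partitioner are ragged and need not even be Lipschitz.

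The sharpest known results assume a smooth boundary. Melenk and Sauter \cite{MS} treat the $hp$-version on analytic domains, and piecewise smooth media are covered in \cite{MW}. For fixed order, Lu and Wu \cite{LW1,LW2} prove error estimates for second-kind elements on smooth domains when $\kappa(\kappa h)^{2p}$ is small. Chaumont-Frelet, Galkowski and Spence \cite{CGS} obtain such preasymptotic estimates for both families with perfectly conducting boundaries, extending the Helmholtz analysis of \cite{GS}. These proofs use elliptic regularity up to the boundary, which fails at edges and corners. For two-dimensional Helmholtz problems, Chaumont-Frelet and Nicaise \cite{CN} found that pollution is governed by the regular part of the solution rather than by corner singularities. Their method uses explicit singular expansions, which are not available on a ragged subdomain.

In this paper we show that the mesh condition of the smooth theory,
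\[
\kappa L(\kappa h)^{2p}\le c_0,
\]
suffices without smoothness, convexity, star-shapedness or grading. It gives a polynomial stability bound on every union of elements, and the optimal bound $O(\kappa L)$ on uniformly Lipschitz ones (Theorem \ref{thm:stab}). For $\epsilon=0$ and smooth data it also gives an error estimate on every Lipschitz polyhedron, with the same pollution term as on a smooth domain (Theorem \ref{thm:err}). We do not verify the approximability assumption of \cite{LH}; we avoid it. As a consequence, the convergence theory of \cite{LH} no longer needs that assumption or any hypothesis on the shape of the subdomains (Theorem \ref{thm:dd}).

Stability on star-shaped domains is classically proved with a multiplier of the type $x\cdot\nabla$, see \cite{HMP}. We replace $\nabla$ by convolutions whose kernels lie in exterior cones of the domain. Applied to the zero extension of a field, they produce a smooth test function that vanishes within a fixed fraction of a wavelength from the boundary. Their symbols are real near the sphere $|\xi|=\kappa$, so the commutator argument survives. The leading consistency error is then an interior quantity, and an estimate in the spirit of Nitsche and Schatz \cite{NS} shows that it is $O((\kappa h)^{2p})$ whatever the boundary looks like. All results are for constant coefficients and fixed order.

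Section \ref{sec:pre} fixes the setting, and Section \ref{sec:mult} constructs the multiplier. Stability is proved in Section \ref{sec:stab} and the error estimate in Section \ref{sec:err}. Section \ref{sec:dd} treats the preconditioner. Two auxiliary lemmas are proved in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Notations}
Let $L_\Omega=\diam\Omega$ and assume $\kappa L_\Omega\ge1$. Let $\mathcal T_h$ be a conforming, shape-regular and quasi-uniform tetrahedral mesh of $\Omega$ with maximal element diameter $h$. We write $V_h(\Omega)$ for the first-kind N\'ed\'elec space of order $p\ge1$ and $Z_h(\Omega)$ for the Lagrange space of degree $p$. Their canonical interpolants are $r_h$ and $I_h$.

A \emph{subdomain} $G$ is the interior of a nonempty union of closed elements. It may equal $\Omega$, and it need not be connected or Lipschitz. Its boundary $\Gamma$ consists of the faces that belong to exactly one of its elements. The spaces $V_h(G)$ and $Z_h(G)$ are defined by restriction, and $V_h^0(G)=\{v\in V_h(G):v_T=0\text{ on }\Gamma\}$. We set
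\[
\|v\|_{c,\kappa,G}^2=\|\curl v\|_{0,G}^2+\kappa^2\|v\|_{0,G}^2,\qquad
\|v\|_{\imp,\kappa,G}^2=\|v\|_{c,\kappa,G}^2+\kappa\|v_T\|_{0,\Gamma}^2,
\]
and $\|v\|_{m,\kappa,G}^2=\sum_{j\le m}\kappa^{-2j}|v|_{j,G}^2$. For a functional $F$ on $V_h(G)$, $\|F\|_*$ is the norm dual to $\|\cdot\|_{c,\kappa,G}$. The symbol $\|\cdot\|_s$ denotes the norm of $H^s(\R^3)$.

\begin{definition}\label{def:cone}
Let $0<\theta<1$, $r\ge0$ and $L>0$. An open set $G$ has property $C(\theta,r,L)$ if for every $x_0\in\R^3$ there is a unit vector $\omega_0$ such that $x+y\notin G$ whenever
\[
x\in B(x_0,\theta L)\setminus G,\qquad r<|y|\le\theta L,\qquad \big|y/|y|-\omega_0\big|\le\theta .
\]
\end{definition}

For $r=0$ this is the uniform cone condition, which fixes the Lipschitz character at scale $L$. In particular $\Omega$ has property $C(\theta,0,L)$ for some $\theta$ and all $L\le L_\Omega$. For $r>0$ the condition ignores features smaller than $r$.

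\subsection{Variational problem and its discretization}
On a subdomain $G$ define
\[
a_\epsilon(v,\xi)=(\curl v,\curl\xi)_G-(\kappa^2+\ii\epsilon)(v,\xi)_G-\ii\kappa\langle v_T,\xi_T\rangle_\Gamma .
\]
Given an antilinear functional $F$ and $g\in L^2_T(\Gamma)$, we seek $v\in V_h(G)$ with
\begin{equation}\label{eq:disc}
a_\epsilon(v,\xi)=F(\xi)+\langle g,\xi_T\rangle_\Gamma\qquad\forall\xi\in V_h(G).
\end{equation}
Let $\max\{\diam G,1/\kappa\}\le L\le L_\Omega$. We distinguish three cases and define a number $\Lambda$ in each.
\begin{itemize}
\item[(a)] $G$ is a Lipschitz polyhedron with property $C(\theta,0,L)$. Then $\Lambda=\kappa L$.
\item[(b)] $G$ has property $C(\theta,R/\kappa,L)$, and $|\Gamma\cap B(x,t)|\le\Theta t^2$ for all $x$ and all $t\le1/\kappa$. Then $\Lambda=\kappa L+|\log\kappa h|$.
\item[(c)] $G$ is arbitrary. Then $\Lambda=(\kappa L)^2/(\kappa h)$.
\end{itemize}
The hypotheses of (a) imply those of (b). Case (b) contains the usual staircase subdomains. Indeed, let $G^\circ\subset\Omega$ have property $C(\theta,0,L)$, and let $G$ consist of the elements that meet $G^\circ$ and a fixed number of further layers. Then $G$ contains $G^\circ$ and lies within $Ch$ of it. This gives $C(\theta/2,4Ch/\theta,L)$, and the area bound follows by counting the elements near $\partial G^\circ$.

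\begin{assumption}\label{ass:mesh}
The mesh size satisfies $\kappa L(\kappa h)^{2p}\le c_0$ for a sufficiently small $c_0>0$.
\end{assumption}

The constant $c_0$ and the constants in $\lesssim$ depend only on $p$, the mesh regularity, the shape of $\Omega$ and, in cases (a) and (b), on $\theta,R,\Theta$. In case (c) they do not depend on $G$ at all.

\emph{Theorems are stated for general $\kappa$. Lemmas and proofs are written after the dilation $x\mapsto\kappa x$.} Thus $\kappa=1$, $L\ge1$, $0\le\epsilon\le1$ and $Lh^{2p}\le c_0$, so that $h$ is as small as we need. We then drop the index $\kappa$ and put
\[
b(v,\xi)=(\curl v,\curl\xi)_G-(v,\xi)_G,\qquad G_t=\{x:\dist(x,\R^3\setminus G)>t\}.
\]
All cut-off functions are real and smooth, with derivatives bounded in terms of the width of their transition region.

\subsection{Basic properties of the finite element spaces}
For $1\le m\le p$ and $0<s<1/2$, the standard interpolation estimates \cite[Chapter 5]{Monk} give
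\begin{gather}
\|\psi-r_h\psi\|_{c,G}\lesssim h^m(\|\psi\|_m+\|\curl\psi\|_m),\qquad
\|(\psi-r_h\psi)_T\|_{0,\Gamma}\lesssim h^{1/2}\|\psi\|_2,\label{eq:int}\\
\|\psi-r_h\psi\|_{\imp,\Omega}\lesssim h^s(\|\psi\|_{1/2+s,\Omega}+\|\curl\psi\|_{1/2+s,\Omega}).\label{eq:intfrac}
\end{gather}
For a cut-off function $\chi$, an element $K$, $v\in V_h$ and $q\in Z_h$,
\begin{equation}\label{eq:super}
\|\chi v-r_h(\chi v)\|_{c,K}\lesssim h\|v\|_{c,K},\qquad
\|\nabla(\chi q-I_h(\chi q))\|_{0,K}\lesssim h\|q\|_{1,K}.
\end{equation}
The second estimate is classical. For the first, curl-free N\'ed\'elec fields have degree at most $p-1$, so $v=v'+v''$ on $K$ with $\deg v'\le p-1$ and $\|v''\|_{0,K}\lesssim h\|\curl v\|_{0,K}$. Expand $\chi$ to first order at a point of $K$. The constant term is reproduced. The linear term times $v'$ has an interpolation error of size $h\|v\|_{c,K}$ with zero curl. The remaining terms are $O(h^2\|v\|_{c,K})$ in $L^2$, and the inverse estimate applies to them.

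For $v\in V_h(G)$, let $v^0\in V_h^0(G)$ be obtained by deleting the degrees of freedom on $\Gamma$. The elements around an edge of $\mathcal T_h$ are connected through faces. Hence every edge that $G$ shares with its complement lies in a face of $\Gamma$, and the zero extension of $v^0$ belongs to $V_h(\Omega)$. By scaling,
\begin{equation}\label{eq:bd}
\|v-v^0\|_{0,G}+h\|\curl(v-v^0)\|_{0,G}\lesssim h^{1/2}\|v_T\|_{0,\Gamma}\lesssim\|v\|_{0,G}.
\end{equation}

There are uniformly $L^2$-bounded projections $\pi:L^2(\Omega)^3\to V_h(\Omega)$ and $\pi^0:L^2(\Omega)\to Z_h(\Omega)$ with $\pi\nabla=\nabla\pi^0$, see \cite{CW,EG}. They satisfy $\|z-\pi z\|_{0,\Omega}\lesssim h\|z\|_1$. We use them only on $\Omega$, never on $G$.

Finally, every $y\in L^2(\R^3)^3$ can be split as
\begin{equation}\label{eq:dec}
y=\nabla q+z,\qquad Y=(1-\Delta)^{-1}y,\quad q=-\dv Y,\quad z=Y+\curl\curl Y .
\end{equation}
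Here $\|q\|_s\lesssim\|y\|_{s-1}$ and $\|z\|_s\lesssim\|y\|_{s-2}+\|\curl y\|_{s-1}$.

\section{A multiplier that vanishes near the boundary}\label{sec:mult}

Put $P=-\Delta-1$, $\cM=\curl\curl-1$ and $\cN(u)=\|Pu\|_{-p-3}$. Then
\begin{equation}\label{eq:factor}
P=\cM(I+\nabla\dv)=(I+\nabla\dv)\cM .
\end{equation}
For $0<t\le1$, let $\Phi_t$ be $\cos|x|/(4\pi|x|)$ multiplied by a radial cut-off function that equals $1$ near $0$ and is supported in $B(0,t)$. There is a real radial $k_t\in C_c^\infty(B(0,t))$ such that
\begin{equation}\label{eq:param}
u-k_t*u=\Phi_t*Pu .
\end{equation}
Its symbol $\hat k_t=1-(|\xi|^2-1)\hat\Phi_t$ is real and equals $1$ on the unit sphere. Convolution with $\Phi_t$ maps $H^s$ to $H^{s+2}$.

The following kernel is constructed in Appendix \ref{app:A}. It is an instance of the known fact that a function and its Fourier transform can both have gaps, cf.\ \cite{AB}.

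\begin{lemma}\label{lem:kernel}
For all $R_1,\eta>0$ there is a Schwartz function $\gamma$ supported in $[R_1,\infty)$ such that $\beta(t)=\int\gamma(s)e^{\ii st}\,ds$ is real on $[-2,2]$ and $|\beta(t)-t|\le\eta$ on $[-1,1]$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $G$ be open with property $C(\theta,R,L)$, where $L\ge1$, and let $\delta>0$. Let $u\in L^2(\R^3)^3$ vanish outside $G$ and outside a ball of radius $L$. Then there is $\varphi\in C_c^\infty(G_2)^3$ with $\|\varphi\|_{p+3}\le C_\delta\|u\|_0$ and
\begin{equation}\label{eq:mult}
\|u\|_{-1}^2\le\delta\|u\|_0^2+C_\delta L\,\cN(u)^2+L\,|(u,P\varphi)| .
\end{equation}
The constant $C_\delta$ depends only on $\delta,\theta,R,p$.
\end{lemma}

\begin{proof}
Center the ball at the origin. Suppose first that $L\le L_0$ for a fixed $L_0$. The space $L^2(B(0,L_0))$ embeds compactly in $H^{-1}$, and $P$ is injective on compactly supported distributions. Ehrling's lemma then gives \eqref{eq:mult} with $\varphi=0$. So we may assume that $L$ is large in terms of $\delta,\theta,R,p$.

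\emph{Step 1: the operators.} Choose boundedly many functions $\chi_\nu\in C_c^\infty(B(x_\nu,\theta L/2))$ with $|\partial^\alpha\chi_\nu|\lesssim L^{-|\alpha|}$ and $\sum_\nu\chi_\nu=1$ near $\overline B(0,L)$. For each $\nu$ choose a basis of unit vectors $\omega_{\nu j}$, $j=1,2,3$, within $\theta/2$ of the direction $\omega_0$ belonging to $x_\nu$, with dual basis $|\omega^{\nu j}|\lesssim1$. Let $\gamma,\beta$ be given by Lemma \ref{lem:kernel} with $R_1=R+16/\theta$ and a parameter $\eta$ to be fixed. With $k=k_1$ define
\[
\chi_{\nu j}(x)=\chi_\nu(x)\,x\cdot\omega^{\nu j},\qquad
B_{\nu j}u(x)=\int_{R_1}^\infty\gamma(s)\,(k*u)(x+s\omega_{\nu j})\,ds .
\]
Then $|\partial^\alpha\chi_{\nu j}|\lesssim L^{1-|\alpha|}$. The operator $B_{\nu j}$ has the Schwartz symbol $\beta(\omega_{\nu j}\cdot\xi)\hat k(\xi)$, which is real for $|\xi|\le2$.

\emph{Step 2: the commutator.} Omit the indices. We have
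\[
2\ii\operatorname{Im}(Pu,\chi Bu)=((B^*\chi P-P\chi B)u,u)
\]
and
\[
B^*\chi P-P\chi B=(B^*-B)\chi P+[B,\chi]P+(2\nabla\chi\cdot\nabla+\Delta\chi)B .
\]
The symbol of $B-B^*$ is $|\xi|^2-1$ times a Schwartz function, so $\|(B-B^*)u\|_{p+3}\le C_\eta\cN(u)$. Hence the first term contributes at most $C_\eta L\cN(u)^2$. The kernel of $[B,\chi]$ and its derivatives decay rapidly off the diagonal, uniformly in $L$, because all derivatives of $\chi$ of positive order are bounded. By Schur's test the second term contributes at most $C_\eta\cN(u)\|u\|_0$. Finally $|\Delta\chi|\lesssim L^{-1}$.

Write $D=-\ii\nabla$. The symbol $\xi\,(\beta(\omega\cdot\xi)-\omega\cdot\xi)\hat k(\xi)$ is a Schwartz function of modulus at most $\eta$ on the unit sphere. It is therefore bounded everywhere by $2\eta+C_\eta\big||\xi|^2-1\big|\langle\xi\rangle^{-p-3}$. Consequently
\begin{multline}\label{eq:comm}
\big|\operatorname{Im}(Pu,\chi Bu)-\big((\nabla\chi\cdot D)(\omega\cdot D)k*u,u\big)\big|\\
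\le(C\eta+C_\eta L^{-1})\|u\|_0^2+C_\eta L\cN(u)^2,
\end{multline}
where $C$ does not depend on $\eta$.

On the support of $u$ we have
\[
\sum_{\nu,j}\partial_l\chi_{\nu j}\,(\omega_{\nu j})_m=\sum_\nu\partial_l(\chi_\nu x_m)=\delta_{lm}.
\]
So the main terms in \eqref{eq:comm} add up to $(-\Delta k*u,u)$. Since $\hat k=1$ on the unit sphere,
\[
\langle\xi\rangle^{-2}\le|\xi|^2\hat k(\xi)+\eta+C_\eta(|\xi|^2-1)^2\langle\xi\rangle^{-2p-6}\qquad\text{for all }\xi .
\]
We obtain
\begin{equation}\label{eq:comm2}
\|u\|_{-1}^2\le\Big|\sum_{\nu,j}(u,P\chi_{\nu j}B_{\nu j}u)\Big|+(C\eta+C_\eta L^{-1})\|u\|_0^2+C_\eta L\cN(u)^2 .
\end{equation}

\emph{Step 3: the support.} Let $B'_{\nu j}$ be defined like $B_{\nu j}$, with the integral restricted to $s\le\theta L/2$. Put $\varphi=L^{-1}\sum\chi_{\nu j}B'_{\nu j}u$. Then $\|\varphi\|_{p+3}\le C_\eta\|u\|_0$. As $\gamma$ decays rapidly, replacing $B$ by $B'$ changes the sum in \eqref{eq:comm2} by at most $C_\eta L^{-1}\|u\|_0^2$.

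Let $x\in\operatorname{supp}\chi_\nu$ lie within distance $3$ of a point $x'\notin G$, and let $R_1\le s\le\theta L/2$. Every point of $B(x+s\omega_{\nu j},1)$ has the form $x'+y$ with $|y-s\omega_{\nu j}|\le4$. Then $R<|y|\le\theta L$ and $|y/|y|-\omega_{\nu j}|\le8/s\le\theta/2$, so $x'+y\notin G$. Hence $B'_{\nu j}u(x)=0$, and $\varphi$ is supported in $G_2$. Choosing first $\eta$ and then $L_0$ completes the proof.
\end{proof}

\section{Stability results for the discrete problem}\label{sec:stab}

\subsection{An interior estimate}
No hypothesis on the subdomain is needed here.

\begin{lemma}\label{lem:interior}
Fix $0<t\le1$, put $t_0=t/(8p+2)$, and let $h<t_0/2$. Suppose that $e\in H(\curl;G)$ and $\varrho\ge0$ satisfy
\[
\inf_{v\in V_h(G)}\|e-v\|_{c,G}\le\varrho,\qquad|b(e,\xi)|\le\varrho\|\xi\|_{c,G}\quad\forall\xi\in V_h^0(G).
\]
Let $u$ be the zero extension of $e$, and put $\sigma=k_{t_0}*u$ and $\cE=h^p\|e\|_{c,G}+\varrho$. Then, with constants depending on $t$,
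\begin{gather}
\|e-\sigma\|_{c,G_t}\lesssim\cE,\label{eq:in1}\\
|b(e,\psi-r_h\psi)|\lesssim h^p\,\cE\,\|\psi\|_{p+1}\quad\text{if }\psi\in H^{p+1}(\R^3)^3\text{ is supported in }G_{2t}.\label{eq:in2}
\end{gather}
\end{lemma}

\begin{proof}
For $y\in C_c^\infty(G_{2t_0})^3$ we have $(\cM\sigma,y)=b(e,k_{t_0}*y)$. Subtracting and adding $r_h(k_{t_0}*y)$, and using \eqref{eq:int}, we get
\begin{equation}\label{eq:res}
\|\cM\sigma\|_{0,G_{2t_0}}\lesssim\cE .
\end{equation}
Put $d=u-\sigma$. Then $b(e,\xi)=b(d,\xi)+(\cM\sigma,\xi)$ for all $\xi\in H(\curl)$ supported in $G_{2t_0}$. Thus \eqref{eq:in2} follows from \eqref{eq:in1}, \eqref{eq:res} and \eqref{eq:int}.

Let $d_h=v-r_h\sigma$, where $v$ attains the infimum. Then
\begin{equation}\label{eq:dh}
\|d-d_h\|_{c,G}\lesssim\cE,\qquad|b(d_h,\xi)|\lesssim\cE\|\xi\|_{c,G}
\end{equation}
for all $\xi\in V_h(G)$ supported in $G_{2t_0}$. Define $A(s)=\|d\|_{c,G_s}+\cE$. We shall prove that
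\begin{equation}\label{eq:iter}
A(s+4t_0)\lesssim\cE+h^{1/2}A(s)\qquad(s\ge2t_0).
\end{equation}
Since $A(2t_0)\lesssim\|e\|_{c,G}+\cE$, applying this $2p$ times gives \eqref{eq:in1}. Below, $A=A(s)$.

\emph{Step 1: a weak norm.} Let $y=y_1+\curl y_2$, with $y_1,y_2\in H^1$ supported in $G_{s+2t_0}$. Put $\psi=(I+\nabla\dv)\Phi_{t_0}*y$. This field is supported in $G_{s+t_0}$. As $\dv\curl=0$ and $\curl\nabla=0$, we have $\|\psi\|_1+\|\curl\psi\|_1\lesssim\|y_1\|_1+\|y_2\|_1$. By \eqref{eq:param} and \eqref{eq:factor},
\[
(d,y)=(u,\cM\psi)=b(e,r_h\psi)+b(d,\psi-r_h\psi)+(\cM\sigma,\psi-r_h\psi).
\]
Therefore
\begin{equation}\label{eq:weak}
|(d_h,y)|\lesssim(\cE+hA)(\|y_1\|_1+\|y_2\|_1).
\end{equation}

\emph{Step 2: the $L^2$ norm.} Take $\chi\in C_c^\infty(G_{s+2t_0})$ with $\chi=1$ on $G_{s+3t_0}$. Let $w=r_h(\chi d_h)$, extended by zero. By \eqref{eq:super}, $\|w-\chi d_h\|_{c,G}\lesssim hA$. Split $w=\nabla q+z$ as in \eqref{eq:dec} and put $q_h=\pi^0q$. Since $\pi w=w$,
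\[
\|\nabla(q-q_h)\|_{0,\Omega}=\|z-\pi z\|_{0,\Omega}\lesssim hA,\qquad\|q_h\|_{1,\Omega}+\|Y\|_2\lesssim\|w\|_0 .
\]
Hence $\|w\|_0^2=(d_h,\chi\nabla q_h+\chi z)+O(hA^2)$. Now
\[
\chi\nabla q_h+\chi z=\nabla(\chi q_h)+\big(\chi Y-\nabla\chi\times\curl Y-q_h\nabla\chi\big)+\curl(\chi\curl Y).
\]
The last two terms are covered by \eqref{eq:weak}. In the first we replace $\chi q_h$ by its interpolant, using \eqref{eq:super}, and note that $(d_h,\nabla I_h(\chi q_h))=-b(d_h,\nabla I_h(\chi q_h))$ is controlled by \eqref{eq:dh}. This gives $\|w\|_0^2\lesssim(\cE+hA)\|w\|_0+hA^2$, and so
\begin{equation}\label{eq:l2}
\|d_h\|_{0,G_{s+3t_0}}\lesssim\cE+h^{1/2}A .
\end{equation}

\emph{Step 3: the curl.} Now take $\chi\in C_c^\infty(G_{s+3t_0})$ with $\chi=1$ on $G_{s+4t_0}$. Testing \eqref{eq:dh} with $r_h(\chi^2d_h)$ and using \eqref{eq:super}, we find
\[
|b(d_h,\chi^2d_h)|\lesssim\cE\|\chi^2d_h\|_{c,G}+hA^2 .
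\]
On the other hand,
\[
b(d_h,\chi^2d_h)=\|\chi\curl d_h\|_0^2+2(\chi\curl d_h,\nabla\chi\times d_h)-\|\chi d_h\|_0^2 .
\]
Young's inequality and \eqref{eq:l2} give $\|\chi\curl d_h\|_0\lesssim\cE+h^{1/2}A$. This proves \eqref{eq:iter}.
\end{proof}

\subsection{Some auxiliary results}
In this subsection $v\in V_h(G)$ satisfies
\begin{equation}\label{eq:b}
b(v,\xi)=f(\xi)+\langle j,\xi_T\rangle_\Gamma\qquad\forall\xi\in V_h(G).
\end{equation}
We write $u$ for its zero extension and put $X=\|v_T\|_{0,\Gamma}+\|j\|_{0,\Gamma}$. The next lemma does not use the bound on $\diam G$. The use of commuting projections in its proof follows the usual discrete compactness argument \cite{Hi}.

\begin{lemma}\label{lem:gard}
Let $\ell=1$ in case {\rm(a)} and $\ell=|\log h|$ in case {\rm(b)}. Then
\begin{gather}
\cN(u)\lesssim h^p\|v\|_{c,G}+\|f\|_*+X,\label{eq:band}\\
\|v\|_{c,G}^2\lesssim\|u\|_{-1}^2+\|f\|_*^2+\ell X^2 .\label{eq:gard}
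\end{gather}
\end{lemma}

\begin{proof}
For $\lambda=1,2,4,\dots$, let $y_\lambda$ be the part of $y$ with frequencies $\lambda/2<|\xi|\le\lambda$, or $|\xi|\le1$ if $\lambda=1$. Cover $\Gamma$ by cubes of side $1/\lambda$, and use the area bound together with the embedding $H^2\subset L^\infty$ on each cube. This gives
\begin{equation}\label{eq:trace}
\|y_\lambda\|_{0,\Gamma}\lesssim\lambda^{1/2}\|y_\lambda\|_0,\qquad\text{and hence}\qquad\|y\|_{0,\Gamma}\lesssim\|y\|_1 .
\end{equation}
By elementwise integration by parts, $\curl u$ is the zero extension of $\curl v$ plus the surface current $\mu=(v\times n)\delta_\Gamma$.

Let $\varphi\in H^{p+3}$ and $\psi=(I+\nabla\dv)\varphi$. Then
\[
(u,P\varphi)=b(v,\psi-r_h\psi)+f(r_h\psi)+\langle j,(r_h\psi)_T\rangle_\Gamma+\langle v\times n,\curl\psi\rangle_\Gamma .
\]
Now \eqref{eq:band} follows from \eqref{eq:int} and \eqref{eq:trace}.

Next split $u=\nabla q+z$ as in \eqref{eq:dec}. By duality, \eqref{eq:trace} gives $\|\mu_\lambda\|_0\lesssim\lambda^{1/2}X$. Hence
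\begin{equation}\label{eq:zl}
\|z_\lambda\|_0\lesssim\lambda^{-1}\|v\|_{c,G}+\lambda^{-1/2}X .
\end{equation}
Separating the frequencies below and above any $M\ge1$, we obtain
\begin{equation}\label{eq:Z}
Z:=\|z\|_0+\|q\|_0+X\lesssim M\|u\|_{-1}+M^{-1}\|v\|_{c,G}+X .
\end{equation}
We claim that there is $q_h\in Z_h(G)$ with
\begin{equation}\label{eq:qh}
\|v-\nabla q_h\|_{0,G}\lesssim Z,\qquad\|(\nabla q_h)_T\|_{0,\Gamma}\lesssim\|v\|_{c,G}+\ell X .
\end{equation}

\emph{Case {\rm(a)}.} Outside $G$ we have $\nabla q=-z$. Stein's extension theorem \cite{St}, applied to $\R^3\setminus\overline G$, gives $\tilde q$ with $\tilde q=q$ outside $G$ and $\|\tilde q\|_1\lesssim Z$. The constant depends only on $\theta$, since $L\ge1$. Put $q_0=q-\tilde q\in H_0^1(G)$ and
\[
y=v^0-\nabla q_0=(v^0-u)+z+\nabla\tilde q .
\]
By \eqref{eq:bd}, $\|y\|_0\lesssim Z$. Since $\pi v^0=v^0$, we have $\nabla(q_0-\pi^0q_0)=\pi y-y$. Let $q_h$ be the Scott--Zhang interpolant \cite{SZ} of $q_0$ on $G$, which vanishes on $\Gamma$. This operator is a projection and is stable in the $H^1$ seminorm. Therefore $\|\nabla(q_0-q_h)\|_{0,G}\lesssim\|\pi y-y\|_{0,G}\lesssim Z$, and \eqref{eq:qh} follows.

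\emph{Case {\rm(b)}.} Take $q_h=\pi^0q$. Then $\nabla q_h=v^0-y_h$ with $y_h=\pi(z+v^0-u)$, which gives the first bound in \eqref{eq:qh}. Let $z'=\sum_{\lambda\le1/h}z_\lambda$. By \eqref{eq:zl} and \eqref{eq:bd},
\[
\|y_h-z'\|_{0,\Omega}+h\|z'\|_1\lesssim\|z-z'\|_0+h\|z'\|_1+h^{1/2}X\lesssim h^{1/2}(\|v\|_{c,G}+X).
\]
The elementwise trace and inverse inequalities then give $\|y_h-z'\|_{0,\Gamma}\lesssim\|v\|_{c,G}+X$. By \eqref{eq:trace} and \eqref{eq:zl}, $\|z'\|_{0,\Gamma}\lesssim\|v\|_{c,G}+\ell X$. As $(\nabla q_h)_T=-(y_h)_T$ on $\Gamma$, the claim follows.

Testing \eqref{eq:b} with $\nabla q_h$ and with $v$ yields
\begin{align*}
\|v\|_{0,G}^2&=(v,v-\nabla q_h)_G-f(\nabla q_h)-\langle j,(\nabla q_h)_T\rangle_\Gamma,\\
\|v\|_{c,G}^2&=2\|v\|_{0,G}^2+f(v)+\langle j,v_T\rangle_\Gamma .
\end{align*}
Insert \eqref{eq:qh} and \eqref{eq:Z}, fix $M$ large, and apply Young's inequality to obtain \eqref{eq:gard}.
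\end{proof}

We can now control a discrete field by its residual and its two tangential traces.

\begin{lemma}\label{lem:obs}
Under Assumption \ref{ass:mesh}, in each of the cases {\rm(a)--(c)},
\begin{equation}\label{eq:obs}
\|v\|_{c,G}^2\lesssim\Lambda\big(X^2+\|f\|_*^2+\|f\|_*\|v\|_{c,G}\big).
\end{equation}
\end{lemma}

\begin{proof}
Consider (a) and (b). Let $\varphi$ be given by Lemma \ref{lem:mult}, and put $\psi=(I+\nabla\dv)\varphi$. Then $r_h\psi\in V_h^0(G)$. Lemma \ref{lem:interior} with $t=1$ and $\varrho=\|f\|_*$ gives
\[
|(u,P\varphi)|=|f(r_h\psi)+b(v,\psi-r_h\psi)|\le C_\delta\big(\|f\|_*+h^{2p}\|v\|_{c,G}\big)\|v\|_{c,G}.
\]
Combining this with \eqref{eq:gard}, \eqref{eq:mult} and \eqref{eq:band}, we get
\[
\|v\|_{c,G}^2\le(C\delta+C_\delta Lh^{2p})\|v\|_{c,G}^2+C_\delta(L+\ell)\big(X^2+\|f\|_*^2+\|f\|_*\|v\|_{c,G}\big).
\]
Choosing $\delta$ and then $c_0$ proves \eqref{eq:obs}. This argument needs only the support of $v$, and not $G$ itself, to have diameter at most $L$.

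In case (c), regard $v^0$ as an element of $V_h(\Omega)$, and let $f_0(\xi)=(\curl v^0,\curl\xi)_\Omega-(v^0,\xi)_\Omega$. By \eqref{eq:b} and \eqref{eq:bd},
\[
|f_0(\xi)|\lesssim(\|f\|_*+h^{-1/2}X)\|\xi\|_{c,\Omega}\qquad\forall\xi\in V_h(\Omega).
\]
The field $v^0$ has zero tangential trace on $\partial\Omega$, and its support has diameter at most $L$. Case (a) on $\Omega$, with $j=0$, gives $\|v^0\|_{c,\Omega}\lesssim L\|f_0\|_*$. Using \eqref{eq:bd} again, we conclude that $\|v\|_{c,G}^2\lesssim L^2(\|f\|_*^2+h^{-1}X^2)$.
\end{proof}

\subsection{The main stability result}

\begin{theorem}\label{thm:stab}
Let $0\le\epsilon\le\kappa^2$, let $G$ be a subdomain with $\max\{\diam G,1/\kappa\}\le L\le L_\Omega$, and let Assumption \ref{ass:mesh} hold. Then \eqref{eq:disc} has a unique solution. In each of the cases {\rm(a)--(c)} it satisfies
\begin{equation}\label{eq:stab}
\|v\|_{c,\kappa,G}+(\kappa\Lambda)^{1/2}\|v_T\|_{0,\Gamma}\lesssim\Lambda\|F\|_*+(\Lambda/\kappa)^{1/2}\|g\|_{0,\Gamma}.
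\end{equation}
In particular,
\begin{equation}\label{eq:infsup}
\inf_{0\ne v\in V_h(G)}\ \sup_{0\ne\xi\in V_h(G)}\frac{|a_\epsilon(v,\xi)|}{\|v\|_{\imp,\kappa,G}\|\xi\|_{\imp,\kappa,G}}\gtrsim\frac1\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
Let $v$ solve \eqref{eq:disc}, and put $\alpha=|a_\epsilon(v,v)|$. The imaginary and real parts of $a_\epsilon(v,v)$ give
\begin{equation}\label{eq:coer}
\epsilon\|v\|_{0,G}^2+\|v_T\|_{0,\Gamma}^2\le\alpha,\qquad\epsilon\|v\|_{c,G}^2\le3\alpha .
\end{equation}
From $\alpha\le\|F\|_*\|v\|_{c,G}+\|g\|_{0,\Gamma}\,\alpha^{1/2}$ we get
\begin{equation}\label{eq:alpha}
\alpha\le2\|F\|_*\|v\|_{c,G}+\|g\|_{0,\Gamma}^2 .
\end{equation}
Equation \eqref{eq:b} holds with $f=F+\ii\epsilon(v,\cdot)_G$ and $j=g+\ii v_T$. By \eqref{eq:obs}, \eqref{eq:coer} and \eqref{eq:alpha},
\[
\|v\|_{c,G}^2\lesssim\Lambda\big(\|F\|_*^2+\|F\|_*\|v\|_{c,G}+\|g\|_{0,\Gamma}^2\big).
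\]
This bounds the first term in \eqref{eq:stab}, and \eqref{eq:alpha} then bounds the second. Uniqueness follows, and hence existence. By the Riesz theorem, every functional of unit norm with respect to $\|\cdot\|_{\imp,G}$ has the form \eqref{eq:disc} with $\|F\|_*\le1$ and $\|g\|_{0,\Gamma}\le1$. This gives \eqref{eq:infsup}.
\end{proof}

\begin{remark}\rm
For $\epsilon=0$ the bound in case (a) is of optimal order. This is clear for bounded $L$. For large $L$, the set $G_2$ contains a ball of radius comparable to $L$. Let $\psi$ be the curl of a transverse plane wave cut off to this ball, so that $\|\cM\psi\|_0\lesssim L^{-1}\|\psi\|_0$ and $\|\psi\|_{p+1}\lesssim\|\psi\|_0$. Solve \eqref{eq:disc} with $F=(\psi,\cdot)$ and $g=0$. Testing with $r_h\psi$ and using \eqref{eq:in2} gives
\[
\|\psi\|_0\lesssim(L^{-1}+h^{2p})\|v\|_{c,G}+h^p\|\psi\|_0 .
\]
Thus $\|v\|_{c,G}\gtrsim L\|F\|_*$. We do not claim that the logarithm in (b) or the bound in (c) is optimal.
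\end{remark}

\section{Error estimates on polyhedra}\label{sec:err}

In this section $G=\Omega$, $L=L_\Omega$ and $\epsilon=0$. We take data
\begin{equation}\label{eq:data}
J\in H^{p+1}(\Omega)^3,\qquad g=\Psi_T+\Psi'\times n,\qquad\Psi,\Psi'\in H^2(\Omega)^3,
\end{equation}
and measure them by
\[
\cC=L\|J\|_{p+1,\kappa,\Omega}+(\kappa L)^{1/2}\big(\|\Psi\|_{2,\kappa,\Omega}+\|\Psi'\|_{2,\kappa,\Omega}\big).
\]
No compatibility at edges or corners is required. The impedance data of an incident plane wave have this form. If $\Psi$ and $\Psi'$ are cut off one wavelength from $\partial\Omega$, then $\cC$ is comparable to the norm $\|\cdot\|_{\imp,\kappa,\Omega}$ of that wave.

\begin{theorem}\label{thm:err}
Let $\Omega$ be a Lipschitz polyhedron, let $\epsilon=0$, and let Assumption \ref{ass:mesh} hold with $L=L_\Omega$. Let $E$ be the solution of \eqref{eq:max} with data \eqref{eq:data}, and let $E_h\in V_h(\Omega)$ be its Galerkin approximation. There is $s>0$, depending only on the shape of $\Omega$, such that
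\[
\|E\|_{\imp,\kappa,\Omega}\lesssim\cC,\qquad
\|E-E_h\|_{\imp,\kappa,\Omega}\lesssim\big((\kappa h)^s+\kappa L(\kappa h)^{2p}\big)\,\cC .
\]
\end{theorem}

The singularities affect only the exponent $s$, and the term $(\kappa h)^s$ is not multiplied by any power of $\kappa L$. The reason is that the boundary layer carries only a small part of the energy, as the next lemma shows. Put $S_t=\Omega\setminus\Omega_t$.

\begin{lemma}\label{lem:layer}
Let $v\in V_h(\Omega)$ satisfy \eqref{eq:b}, and let $0<\delta,\lambda\le1$. With a constant depending on $\delta$ but not on $\lambda$,
\[
\|v\|_{c,S_6}\lesssim T:=\lambda^{-\delta}\big(X+\|f\|_*+(h^p+\lambda+L^{-1})\|v\|_{c,\Omega}\big).
\]
\end{lemma}

\begin{proof}
We may assume that $L$ is large.

\emph{Step 1: an inequality on the line.} Let $y\in L^2(\R)$ be supported in $(-\infty,0]$. Then $\hat y$ belongs to the Hardy space of the upper half-plane. Let $m$ be the outer function with modulus $\lambda$ on $[-2,2]$ and modulus $1$ elsewhere on $\R$. At height $\tau=4/(\pi\delta)$ the harmonic measure of $[-2,2]$ is at most $\delta$, so $|m|\ge\lambda^\delta$ there. The $L^2$ norm of $m\hat y$ at that height is at most its norm on $\R$. Hence
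\begin{equation}\label{eq:hardy}
\|e^{\tau s}y\|_{L^2(\R)}\lesssim\lambda^{-\delta}\big(\|\hat y\|_{L^2(|t|\ge2)}+\lambda\|y\|_{L^2(\R)}\big).
\end{equation}

\emph{Step 2: smooth averages.} Let $W=k*u$ for a fixed $k\in C_c^\infty(B(0,1))$. Cover $\Omega$ by boundedly many balls $B=B(x_0,\theta L/8)$. For one of them take $\chi=1$ on $B$, supported in $B(x_0,\theta L/4)$, and let $\omega_0$ be the direction belonging to $x_0$. As in Step 3 of Lemma \ref{lem:mult}, $(\chi W)(x+s\omega_0)=0$ for $x\in S_6\cap B$ and $s\ge14/\theta$.

Consider a line parallel to $\omega_0$ that meets $S_6\cap B$. Measure $s$ from the infimum of that intersection. Then $\chi W$ vanishes for $s>14/\theta$, so only the interval $[0,14/\theta]$ contributes to the norm of $W$ over $S_6\cap B$. Apply \eqref{eq:hardy} on each such line and integrate over the lines. Since $|\xi|^2-1\ge3$ when $|\xi\cdot\omega_0|\ge2$, we obtain
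\[
\|W\|_{0,S_6\cap B}\lesssim\lambda^{-\delta}\big(\|P(\chi W)\|_0+\lambda\|u\|_0\big)\lesssim\lambda^{-\delta}\big(\cN(u)+(\lambda+L^{-1})\|u\|_0\big).
\]
By \eqref{eq:band}, $\|W\|_{0,S_6}\lesssim T$. Apply this to the kernel in Lemma \ref{lem:interior} and to its first derivatives. Together with \eqref{eq:in1}, it gives for every fixed $t\in(0,1]$
\begin{equation}\label{eq:mid}
\|v\|_{c,S_6\cap\Omega_t}\le C_tT .
\end{equation}

\emph{Step 3: a thin layer.} Take $\chi=1$ on $S_{2t}$ and $\chi=0$ on $\Omega_{3t}$, and put $v'=r_h(\chi v)$. The integrands of $b(v',\xi)$ and $b(v,r_h(\chi\xi))$ agree except on elements contained in $S_{4t}\cap\Omega_t$. By \eqref{eq:super} and \eqref{eq:mid}, $v'$ satisfies \eqref{eq:b} with the same $j$ and a functional $f'$ with $\|f'\|_*\le C_tT$.

The set $S_{4t}$ has measure $O(t)$ in each unit cube. H\"older's inequality and the embedding $H^1\subset L^6$ give $\|u'\|_{-1}\lesssim t^{1/3}\|u'\|_0$ for the zero extension $u'$ of $v'$. Fix $t$ so small that this term can be absorbed in \eqref{eq:gard}. Then $\|v\|_{c,S_t}\le\|v'\|_{c,\Omega}\lesssim T$.
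\end{proof}

The following local regularity result is derived from known embeddings in Appendix \ref{app:B}.

\begin{lemma}\label{lem:reg}
There is $s\in(0,1/4)$, depending only on the shape of $\Omega$, with the following property. Let $\chi$ be a cut-off function with $\chi=1$ on $S_3$ and $\chi=0$ on $\Omega_4$. Then
\begin{gather*}
\|\chi E-r_h(\chi E)\|_{\imp,\Omega}\lesssim h^{2s}\big(\|E\|_{c,S_6}+\|E_T\|_{0,\Gamma}+L^{-1/2}\cC\big),\\
\|(1-\chi)E\|_{p+1}\lesssim\|E\|_{0,\Omega}+\|J\|_{p+1,\Omega}.
\end{gather*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:err}]
Smooth fields are dense in $H_\imp(\curl;\Omega)$ \cite[Theorem 3.54]{Monk}, and $a_0(v,\xi)=a_0(\bar\xi,\bar v)$. Apply \eqref{eq:infsup} along a uniformly regular sequence of refinements. It shows that the continuous problem is well posed and that the Galerkin solutions converge to $E$.

Use \eqref{eq:stab}, and then Lemma \ref{lem:layer} with $\lambda=h^p\le L^{-1/2}$ and $\delta=s/(2p)$. For $U=E_h$ we get
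\begin{equation}\label{eq:apriori}
\|U\|_{\imp,\Omega}\lesssim\cC,\qquad\|U\|_{c,S_6}+\|U_T\|_{0,\Gamma}\lesssim h^{-s/2}L^{-1/2}\cC .
\end{equation}
The same holds for $U=E$, by passing to the limit of refined meshes with $\lambda$ unchanged. Let $\eta=E-r_hE$. By Lemma \ref{lem:reg} and \eqref{eq:int},
\begin{equation}\label{eq:eta}
\|\eta\|_{\imp,\Omega}\lesssim(h^p+h^{3s/2}L^{-1/2})\,\cC .
\end{equation}

Put $e=E-E_h$, and let $\|y\|_{p+1}=1$. Let $z$ solve $a_0(\xi,z)=(\xi,y)_\Omega$ for all $\xi\in H_\imp(\curl;\Omega)$. Then $\bar z$ solves \eqref{eq:max} with $J=\bar y$ and $g=0$, for which the data norm is at most $CL$. By Galerkin orthogonality, with $\psi=(1-\chi)z$,
\[
(e,y)_\Omega=a_0(e,\chi z-r_h(\chi z))+b(e,\psi-r_h\psi).
\]
The first term involves only $S_6$ and $\Gamma$. By \eqref{eq:apriori} and Lemma \ref{lem:reg} it is bounded by a multiple of
\[
h^{-s/2}L^{-1/2}\cC\cdot h^{3s/2}L^{1/2}=h^s\cC .
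\]
For the second term use \eqref{eq:in2} with $\varrho=\|\eta\|_{c,\Omega}$ and $\|\psi\|_{p+1}\lesssim L$. It is bounded by a multiple of
\[
Lh^p\big(h^p\cC+\|\eta\|_{c,\Omega}\big)\lesssim(Lh^{2p}+h^s)\,\cC ,
\]
because $L^{1/2}h^p\le1$. Thus the zero extension of $e$ satisfies
\begin{equation}\label{eq:neg}
\|e\|_{-p-1}\lesssim(Lh^{2p}+h^s)\,\cC .
\end{equation}

Finally let $v=e-\eta\in V_h(\Omega)$, with zero extension $u$. It satisfies \eqref{eq:b} with $f=-b(\eta,\cdot)$ and $j=\ii e_T$. Also
\[
\|v_T\|_{0,\Gamma}^2\le|a_0(v,v)|=|a_0(\eta,v)|\lesssim\|\eta\|_{\imp,\Omega}\|v\|_{\imp,\Omega}.
\]
Hence \eqref{eq:gard} gives $\|v\|_{\imp,\Omega}\lesssim\|u\|_{-1}+\|\eta\|_{\imp,\Omega}$. Interpolating $H^{-1}$ between $L^2$ and $H^{-p-1}$, we may replace $\|u\|_{-1}$ by $\|u\|_{-p-1}$. The theorem now follows from \eqref{eq:eta} and \eqref{eq:neg}.
\end{proof}

\section{Convergence of the hybrid Schwarz preconditioner}\label{sec:dd}

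We recall the method of Li and Hu \cite{LH}, whose Helmholtz version is in \cite{HL}. Let the subdomains $\Omega_1,\dots,\Omega_N$ cover $\Omega$, with each element contained in boundedly many of them. Let $R_l$ be restriction to $\Omega_l$, and let $E_l$ be extension by zero degrees of freedom. The weights are linear maps $D_l:V_h(\Omega_l)\to V_h(\Omega)$, with values supported in $\overline\Omega_l$, such that $\sum_lD_lR_l=I$.

Write $a_{\epsilon,l}$ for the form on $\Omega_l$, and define $P_l:V_h(\Omega)\to V_h(\Omega_l)$ by
\[
a_{\epsilon,l}(P_lv,w)=a_\epsilon(v,E_lw)\qquad\forall w\in V_h(\Omega_l).
\]
Let $V_l^\partial$ consist of the solutions of \eqref{eq:disc} on $\Omega_l$ with $F=0$ and $g$ supported on $\Gamma_l=\partial\Omega_l\setminus\partial\Omega$. On this space solve
\[
(D_l\xi,D_lw)_{\imp,\kappa,\Omega_l}=\lambda(\xi,w)_{\imp,\kappa,\Omega_l}\qquad\forall w\in V_l^\partial .
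\]
The coarse space is spanned by the fields $D_l\xi$ with $\lambda\ge\rho^2$, and $P_0$ is the $a_\epsilon$-Galerkin projection onto it. If $A_\epsilon$ is the operator of $a_\epsilon$, the preconditioner $B_\epsilon^{-1}$ is determined by
\[
B_\epsilon^{-1}A_\epsilon=P_0+(I-P_0)\sum_lD_lP_l .
\]
Let $\Lambda_*$ be the largest of the numbers $\Lambda$ attached to the $\Omega_l$. Any applicable case may be used for each subdomain, with common $\theta,R,\Theta$. Case (c) is always applicable.

\begin{theorem}\label{thm:dd}
Let Assumption \ref{ass:mesh} hold with $L=L_\Omega$, and let $0<\tau<1$. There are $c_1,c_2>0$, depending in addition on $\tau$ and the covering multiplicity, such that
\[
\epsilon=c_1\frac{\kappa}{L_\Omega},\qquad\rho\le\frac{c_2}{\kappa L_\Omega}\Big(\frac{\kappa h}{\Lambda_*}\Big)^{1/2}
\]
imply $\|I-B_\epsilon^{-1}A_0\|_{\imp,\kappa,\Omega}\le\tau$. Consequently, for the problem without absorption, $m$ steps of left-preconditioned GMRES in this norm reduce the residual by at least the factor $\tau^m$.
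\end{theorem}

\begin{proof}
We follow \cite[Section 5]{LH}, with Theorem \ref{thm:stab} as the stability input. Let $v\in V_h(\Omega)$ and $v_l=P_lv-R_lv$. Then
\[
(B_\epsilon^{-1}A_\epsilon-I)v=(I-P_0)\sum_lD_lv_l .
\]
The functional
\[
a_{\epsilon,l}(v_l,w)=a_\epsilon(v,E_lw)-a_{\epsilon,l}(R_lv,w)
\]
consists of integrals over $\Gamma_l$ and over the elements outside $\Omega_l$ that share an edge with it, including their faces on $\partial\Omega$. On these elements $E_lw$ is determined by $w_T|_{\Gamma_l}$. Let $\widetilde\Omega_l$ be $\Omega_l$ together with one layer of elements. By the scaling in \eqref{eq:bd}, the functional equals $\langle g_l,w_T\rangle_{\Gamma_l}$ with $\|g_l\|_{0,\Gamma_l}\lesssim h^{-1/2}\|v\|_{c,\widetilde\Omega_l}$. Thus $v_l\in V_l^\partial$, and \eqref{eq:stab} gives
\[
\|v_l\|_{\imp,\Omega_l}\lesssim(\Lambda_*/h)^{1/2}\|v\|_{c,\widetilde\Omega_l}.
\]
By the choice of eigenfunctions, $D_lv_l$ is within $\rho\|v_l\|_{\imp,\Omega_l}$ of a coarse function supported in $\overline\Omega_l$. By \eqref{eq:coer}, $P_0$ is quasi-optimal with constant $O(\epsilon^{-1})$. Finite overlap therefore gives
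\[
\|I-B_\epsilon^{-1}A_\epsilon\|_{\imp,\Omega}\lesssim\epsilon^{-1}\rho(\Lambda_*/h)^{1/2}\le c_2/c_1 .
\]
To remove the shift we argue as in \cite{GGS,Sp}. The field $w=(I-A_\epsilon^{-1}A_0)v$ satisfies $a_\epsilon(w,\xi)=-\ii\epsilon(v,\xi)_\Omega$. Case (a) of Theorem \ref{thm:stab} gives $\|I-A_\epsilon^{-1}A_0\|_{\imp,\Omega}\lesssim\epsilon L_\Omega=c_1$. Since
\[
I-B_\epsilon^{-1}A_0=(I-B_\epsilon^{-1}A_\epsilon)+B_\epsilon^{-1}A_\epsilon(I-A_\epsilon^{-1}A_0),
\]
it suffices to choose $c_1$ and then $c_2$ small. The GMRES bound follows by using the residual polynomial $(1-z)^m$.
\end{proof}

Like the convergence theorem of \cite{LH}, this result does not estimate the dimension of the coarse space.

\appendix
\section{The one-sided kernel}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
For $\operatorname{Im}t>0$ let $w(t)=(4-t^2)^{1/2}$, using the principal branch, and extend $w$ continuously to $\R$. Write $t=x+\ii y$ and $w=\alpha+\ii\alpha'$. Then
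\[
\alpha^2-\alpha'^2=4+y^2-x^2,\qquad\alpha\alpha'=-xy .
\]
If $0<\alpha<y$, the second identity gives $|\alpha'|\ge|x|$, which contradicts the first. Hence $\operatorname{Re}w\ge\operatorname{Im}t$. Also $\operatorname{Re}w^{\pm1/2}\ge|w|^{\pm1/2}/\sqrt2$. Put
\[
\beta(t)=Q(t)\exp\big(-R_1w-w^{1/2}-w^{-1/2}\big),
\]
where $Q$ is a real polynomial. On $\R$ this function vanishes to infinite order at $\pm2$ and decays rapidly with all its derivatives, so it is a Schwartz function. It is real on $[-2,2]$. The exponential factor is positive on $[-1,1]$, so by Weierstrass' theorem we can choose $Q$ with $|\beta(t)-t|\le\eta$ there. Finally, $e^{-\ii R_1t}\beta(t)$ is holomorphic and uniformly rapidly decreasing in the upper half-plane. By the Paley--Wiener theorem, $\gamma$ is supported in $[R_1,\infty)$.
\end{proof}

\section{Regularity near the boundary}\label{app:B}

We use three known facts about a fixed Lipschitz polyhedron $\mathcal O$, each with the corresponding norm estimate. Let $U\in H(\curl;\mathcal O)\cap H(\dv;\mathcal O)$.
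\begin{itemize}
\item[(R1)] If $U\times n\in L^2(\partial\mathcal O)$, then $U\cdot n\in L^2(\partial\mathcal O)$ and $U\in H^{1/2}(\mathcal O)$ \cite{Co}.
\item[(R2)] There is $s_1\in(0,1/2)$ such that every tangential $L^2$ field whose surface divergence and surface curl are in $L^2(\partial\mathcal O)$ belongs to $H^{s_1}$ on each face. This is the regularity of the Laplace--Beltrami operator \cite{BCS} combined with the surface Hodge decomposition \cite{BC}.
\item[(R3)] If $U\times n\in H^{s_1}(\partial\mathcal O)$, then $U\in H^{1/2+s_2}(\mathcal O)$ for some $s_2\in(0,s_1]$ depending only on $\mathcal O$ and $s_1$ \cite[Theorem 4.4]{AV}.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:reg}]
By \eqref{eq:factor}, $PE=(I+\nabla\dv)J$ in $\Omega$. The second estimate follows from interior regularity on balls of fixed radius.

For the first, put $U=E-\ii\Psi$ and $W=\curl E-\Psi'$. The boundary condition becomes $W\times n=\ii U_T$. The fields $\curl U-W$ and $\curl W-U$ belong to $H^1$, and $\dv U,\dv W\in L^2$. The norms of these four quantities are controlled by $\|J\|_{1,\Omega}+\|\Psi\|_{2,\Omega}+\|\Psi'\|_{2,\Omega}\lesssim L^{-1/2}\cC$.

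Fix $x\in S_4$ and work in $B(x,2)$ with nested cut-off functions. By (R1), the normal traces of $U$ and $W$ are locally in $L^2$. For a cut-off function $\zeta$, the surface curl of $(\zeta U)_T$ is $n\cdot\curl(\zeta U)$, and its surface divergence is $-\ii\,n\cdot\curl(\zeta W)$. Both are therefore in $L^2$. By (R2), $\zeta U\times n$ and $\zeta W\times n$ belong to $H^{s_1}$. By (R3), $E$ and $\curl E$ belong to $H^{1/2+s_2}(\Omega\cap B(x,1))$. Their norms are bounded by the norms of $E$, $\curl E$, $E_T$ and the data in $B(x,2)$.

The constants do not depend on $x$ or $L$. Indeed, for large $L$ the set $\Omega\cap B(x,2)$ is the intersection of the ball with a vertex cone, a wedge, a half-space or all of $\R^3$. In the first two cases the ball lies at bounded distance from the vertex or edge. So this set is congruent to a piece $\mathcal O\cap B(x',2)$ of one fixed dilate $\mathcal O$ of the polyhedron. For bounded $L$ it suffices to rescale by a bounded factor.

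Now split $\chi E$ by a partition of unity subordinate to balls $B(x,1)$ of bounded overlap. Apply \eqref{eq:intfrac} to each piece and add the squares. This proves the estimate with $s=s_2/2$.
\end{proof}

\end{document}
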